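\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title[A short proof of the error bound for least squares]{
A short proof of the worst-case error bound \\
for least squares with random points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
M.~Ullrich showed that weighted least squares with $n$ i.i.d.~points
has, with high probability, a worst-case $L_2$-error on a reproducing
kernel Hilbert space that satisfies
\[
 e(A_{n,k},H)^2 \,\le\, \frac4k\sum_{j\ge k/2}a_j^2
 \qquad\text{with}\quad k\asymp\frac{n}{\ln(n)},
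\]
where $a_j$ are the approximation numbers.
The earlier proofs rest on concentration inequalities for infinite
random matrices.

We give a short proof that quotes no such inequality.
It consists of the normal equations and the expansion of one power of a
sum, whose terms are bounded by independence and the Cauchy--Schwarz
inequality. The constant improves from $4$ to $8/3$, and the failure
probability from $8n^{-c}$ to $n^{-1-c}$.
\end{abstract}

\maketitle

Let $(D,\mathcal A,\mu)$ be a measure space, and let $H$ be a
\emph{reproducing kernel Hilbert space} on $D$, that is, a Hilbert space
of real- or complex-valued functions on which all point evaluations are
continuous. We assume that $H$ is continuously and injectively embedded
into $L_2=L_2(D,\mathcal A,\mu)$.
The \emph{worst-case error} of an algorithm $A\colon H\to L_2$ is
\[
 e(A,H)\,:=\,\sup_{\|f\|_H\le1}\|f-A(f)\|_{L_2}.
\]
Its infimum over all bounded linear $A$ of rank at most $j$ is the
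\emph{approximation number} $a_j=a_j(H)$, $j\ge0$.
The question is how close to these numbers one can get
if $A$ may only use function values.

Krieg and Ullrich~\cite{KU} proved that a weighted least squares
algorithm $A_{n,k}$ with $n$ random points, recalled in \eqref{eq:alg}
below, achieves the polynomial order of the $a_j$ with positive
probability if $(a_j)\in\ell_2$.
Ullrich then obtained the following high-probability statement.

\begin{thm}[{\cite[Theorem~2]{U}}]\label{thm:old}
Let $n\ge2$, $c>0$ and
\begin{equation}\label{eq:k}
 k\,=\,k_n\,:=\,2\left\lfloor\frac{n}{2^8\,(2+c)\ln(n)}\right\rfloor .
\end{equation}
For every $H$ as above, with probability at least $1-8n^{-c}$,
\[
 e(A_{n,k},H)^2\,\le\,\frac4k\sum_{j\ge k/2}a_j^2 .
\]
\end{thm}

Related bounds are given in \cite{KUV,MU}.
The proof in \cite{U} estimates the extreme singular values of two
random matrices, each by Oliveira's concentration
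inequality~\cite[Lemma~1]{O}.
(In the version of March 2020, that computation ends with $8/k$ in
place of the stated $4/k$.)
The shortest earlier argument we know, which gives other constants,
is that of Sonnleitner and Ullrich~\cite[Theorem~5]{SU},
see also \cite{DKU}.
It merges the two matrices and uses Oliveira's inequality only once.

The difficulty then lies in that inequality, which goes back to
Rudelson~\cite{R} and Mendelson and Pajor~\cite{MP}.
Oliveira derives it from symmetrization, a matrix Khintchine inequality
based on the Golden--Thompson inequality, and a recursive estimate for
the moment generating function.
Other approaches use Lieb's concavity theorem~\cite{T12},
or trace inequalities combined with exchangeable pairs~\cite{MJCFT}
or with symmetrization~\cite{T16}.
The proof below needs none of these tools, and it works directly in
infinite dimension.

\smallskip

We now describe the method of \cite{KU}.
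Assume that $k\ge1$ and $(a_j)\in\ell_2$, since otherwise the asserted
bound is void. As in \cite{U}, we take $H$ to be infinite-dimensional;
the finite-dimensional case is covered at the end of the paper.
The embedding is compact, and its singular value decomposition gives
functions $b_1,b_2,\dots$ that are orthonormal in $L_2$ and such that
$(a_{j-1}b_j)_{j\ge1}$ is an orthonormal basis of $H$.
Put $V_k:=\operatorname{span}\{b_1,\dots,b_k\}$,
$\tau:=\sum_{j\ge k}a_j^2$ and
\[
 \varrho(x)\,:=\,\frac12\bigg(\frac1k\sum_{j\le k}|b_j(x)|^2
 +\frac1\tau\sum_{j>k}a_{j-1}^2\,|b_j(x)|^2\bigg).
\]
The points $x_1,\dots,x_n$ are drawn independently with $\mu$-density
$\varrho$, so that $\varrho(x_i)>0$ almost surely, and
\begin{equation}\label{eq:alg}
 A_{n,k}(f)\,:=\,\underset{g\in V_k}{\operatorname{argmin}}\,
 \sum_{i=1}^n\frac{|f(x_i)-g(x_i)|^2}{\varrho(x_i)} .
\end{equation}

We prove Theorem~\ref{thm:old} in the following slightly stronger form.

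\begin{thm}\label{thm:new}
Let $n\ge2$, $c>0$, and let $k$ be given by \eqref{eq:k}.
For every $H$ as above, with probability at least $1-n^{-1-c}$,
the minimizer in \eqref{eq:alg} is unique for all $f\in H$ and
\[
 e(A_{n,k},H)^2\,\le\,\frac{8}{3k}\sum_{j\ge k/2}a_j^2 .
\]
\end{thm}

\section*{The Proof}

The use of a single rescaled random vector is taken from \cite{DKU,SU}.
Proposition~\ref{prop} below is a moment form of the inequality of
\cite{R,MP,O}, and we only claim its proof as a contribution.
Bounding the terms of an expanded moment one at a time is the strategy
of Buchholz~\cite{B} for the noncommutative Khintchine inequality,
and trace estimates similar in shape to Claim~1 appear in \cite{BvH}.
Viewing a random matrix as a multiplication operator on random vectors
is the starting point of the Fock space method of \cite{BKNPW} for
Gaussian series; that paper also points to related work of Heidary and
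announces Bernstein-type inequalities.
We use this viewpoint, but no Fock space structure.

We write $\|\cdot\|_2$ for the norm of $\ell_2$, $\|\cdot\|$ for
operator norms, and $XX^*$ for the operator $v\mapsto\ip{v}{X}X$.
Let
\[
 \gamma^2\,:=\,\frac2k\sum_{j\ge k/2}a_j^2
 \qquad\text{and}\qquad
 \lambda_j\,:=\,\begin{cases}1,& j\le k,\\ a_{j-1}/\gamma,& j>k.\end{cases}
\]
As the $a_j$ are non-increasing, we have $\gamma\ge a_k$,
and hence $0<\lambda_j\le1$. Consider the i.i.d.~random vectors
\[
 X_i\,:=\,\varrho(x_i)^{-1/2}\,
 \big(\lambda_j\,\overline{b_j(x_i)}\big)_{j\ge1}.
\]
From $\gamma^{-2}\le k/\tau$ and the definition of $\varrho$ we get
$\|X_i\|_2^2\le2k$. Since the $b_j$ are orthonormal in $L_2$ and vanish
where $\varrho$ does,
$\Sigma:=\IE(X_iX_i^*)=\operatorname{diag}(\lambda_j^2)$.
In particular, $\|\Sigma\|\le1$. Set
\begin{equation}\label{eq:Z}
 Z\,:=\,\frac1n\sum_{i=1}^nX_iX_i^*-\Sigma .
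\end{equation}

We first show that the conclusion of Theorem~\ref{thm:new} holds
whenever $\|Z\|\le\frac12$.
Let $f\in H$, let $g$ be any minimizer in \eqref{eq:alg}, and expand the
error as
\[
 h\,:=\,f-g\,=\,\sum_{j\ge1}v_j\lambda_jb_j .
\]
Let $P$ be the projection of $\ell_2$ onto the first $k$ coordinates.
For $j>k$ we have $v_j=\gamma\ip{f}{a_{j-1}b_j}_H$, and therefore
$v\in\ell_2$ with $\|v-Pv\|_2\le\gamma\|f\|_H$.
The expansion converges in $H$, hence pointwise, so that
$\ip{v}{X_i}=\varrho(x_i)^{-1/2}h(x_i)$.
Thus the normal equations
\[
 \sum_{i=1}^n\frac{h(x_i)\,\overline{b_j(x_i)}}{\varrho(x_i)}\,=\,0,
 \qquad j\le k,
\]
say that $P(\Sigma+Z)v=0$. As $P\Sigma=P$, this means $Pv=-PZv$, and so
\[
 \|v\|_2^2\,=\,\|PZv\|_2^2+\|v-Pv\|_2^2
 \,\le\,\tfrac14\|v\|_2^2+\gamma^2\|f\|_H^2 .
\]
Using $\lambda_j\le1$, we arrive at
\begin{equation}\label{eq:error}
 \|f-g\|_{L_2}^2\,\le\,\|v\|_2^2\,\le\,\tfrac43\,\gamma^2\|f\|_H^2,
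\end{equation}
which is the desired bound.
The difference of two minimizers solves the normal equations for $f=0$,
so \eqref{eq:error} also gives uniqueness.

The probability that $\|Z\|>\frac12$ is controlled by one moment.

\begin{prop}\label{prop}
Let $X_1,\dots,X_n$ be i.i.d.~random vectors in $\ell_2$ with
$\|X_i\|_2^2\le R$ almost surely, and suppose that
$\Sigma=\IE(X_iX_i^*)$ satisfies $\|\Sigma\|\le1$.
Then $Z$ from \eqref{eq:Z} satisfies
\[
 \IE\,\|Z\|^{2p}\,\le\,R\,\Big(\frac{\eu\,pR}{n}\Big)^{p}
 \qquad\text{for all integers }\ 1\le p\le n/R.
\]
\end{prop}

We apply this with $R=2k$ and
$p=\lceil(2+c)\ln(n)\rceil\le2(2+c)\ln(n)$.
By \eqref{eq:k} we have $pR\le n/32$.
Markov's inequality and $\eu^2<8$ give
\[
 \IP\big(\|Z\|>\tfrac12\big)\,\le\,4^p\,\IE\,\|Z\|^{2p}
 \,\le\,R\,(\eu/8)^p\,\le\,n\,\eu^{-p}\,\le\,n^{-1-c},
\]
and Theorem~\ref{thm:new} follows.

\medskip

To prove the proposition, write $nZ=\sum_iY_i$ with
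$Y_i:=X_iX_i^*-\Sigma$ and multiply out:
\[
 (nZ)^{2p}\,=\,\sum_wY_w,\qquad Y_w:=Y_{w_1}\cdots Y_{w_{2p}},
\]
where $w$ runs through the words in $\{1,\dots,n\}^{2p}$.
Let $r(w)$ be the number of distinct letters of $w$.
We show the following.

\medskip
\noindent{\bf Claim 1:}\quad For all $v\in\ell_2$ we have
$\big|\IE\ip{Y_wv}{v}\big|\le R^{2p-r(w)}\ip{\Sigma v}{v}$,
and the left-hand side is zero if $r(w)>p$.

\medskip
\noindent{\bf Claim 2:}\quad
$\displaystyle\sum_{w\colon r(w)\le p}R^{2p-r(w)}\,\le\,(\eu\,npR)^p$.

\medskip
\noindent
Let $(u_j)$ be the standard basis of $\ell_2$.
Since $Z$ is self-adjoint,
\[
 \|Z\|^{2p}\,=\,\|Z^p\|^2\,\le\,\sum_j\|Z^pu_j\|_2^2
 \,=\,\sum_j\ip{Z^{2p}u_j}{u_j}.
\]
The two claims bound the expectation of the $j$-th term by
$(\eu\,pR/n)^p\ip{\Sigma u_j}{u_j}$, and
$\sum_j\ip{\Sigma u_j}{u_j}=\IE\|X_1\|_2^2\le R$.
This yields Proposition~\ref{prop}.

\begin{proof}[{\bf Proof of Claim 1}]
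Both $X_iX_i^*$ and $\Sigma$ lie between $0$ and $R$ times the identity,
so $\|Y_i\|\le R$. As a variance is at most the second moment,
every fixed $v\in\ell_2$ satisfies
\begin{equation}\label{eq:var}
 \IE\,\|Y_iv\|_2^2\,\le\,\IE\,\|X_iX_i^*v\|_2^2
 \,\le\,R\,\ip{\Sigma v}{v}\,\le\,R\,\|v\|_2^2 .
\end{equation}

Let $\cL$ be the Hilbert space of square-integrable $\ell_2$-valued
functions of $(X_1,\dots,X_n)$, with inner product
$\ip{F}{G}_\cL=\IE\ip{F}{G}$.
Multiplication by $Y_i$ is a self-adjoint operator on $\cL$ of norm at
most $R$. Integration over $X_i$ alone, denoted by $\IE_i$, is an
orthogonal projection on $\cL$. By independence, it commutes with $Y_j$
and $\IE_j$ for all $j\ne i$. Moreover, as operators on $\cL$,
\begin{equation}\label{eq:rules}
 \IE_iY_i\IE_i\,=\,0
 \qquad\text{and}\qquad
 \|\IE_iY_i\|\,=\,\|Y_i\IE_i\|\,\le\,\sqrt R .
\end{equation}
Indeed, $\IE_iF$ does not depend on $X_i$. Hence the first relation
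follows from $\IE Y_i=0$, and the bound on $Y_i\IE_i$ from
\eqref{eq:var}, applied to the vector $\IE_iF$ with the other variables
fixed. The operator $\IE_iY_i$ is its adjoint.

Now regard $v$ as a constant element of $\cL$, so that $\IE_iv=v$.
The number $\IE\ip{Y_wv}{v}=\ip{Y_wv}{v}_\cL$ does not change if we
multiply $Y_w$ on both sides by $\IE_i$.
We do so for every letter $i$ of $w$, and move the two copies of $\IE_i$
inwards until they meet the first and the last $Y_i$, respectively.
For example,
\[
 \ip{Y_1Y_2Y_1Y_1Y_2Y_2\,v}{v}_\cL
 \,=\,\big\langle(\IE_1Y_1)(\IE_2Y_2)\,Y_1\,(Y_1\IE_1)\,Y_2\,(Y_2\IE_2)\,v,
 \,v\big\rangle_\cL .
\]
If some letter $i$ occurs only once, as must happen if $r(w)>p$,
this produces the factor $\IE_iY_i\IE_i=0$.

Otherwise, with $r=r(w)$, we obtain $2r$ factors of the form $\IE_iY_i$
or $Y_i\IE_i$, and $2p-2r$ factors $Y_i$.
The two outermost factors are $\IE_{w_1}Y_{w_1}$ and
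$Y_{w_{2p}}\IE_{w_{2p}}$.
By \eqref{eq:rules}, the product $T$ of all the others has norm at most
$R^{r-1}R^{2p-2r}$.
The Cauchy--Schwarz inequality and \eqref{eq:var} now give
\[
 \big|\IE\ip{Y_wv}{v}\big|
 \,=\,\big|\ip{T\,Y_{w_{2p}}v}{Y_{w_1}v}_\cL\big|
 \,\le\,R^{2p-r-1}\cdot R\,\ip{\Sigma v}{v}.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Claim 2}]
For $r\le p$, there are at most $\binom nr r^{2p}\le n^rp^{2p}/r!$ words
with $r$ distinct letters. Since $n/(pR)\ge1$, the sum is at most
\[
 (pR)^{2p}\sum_{r=1}^p\frac{p^r}{r!}\Big(\frac n{pR}\Big)^r
 \,\le\,(pR)^{2p}\,\eu^p\Big(\frac n{pR}\Big)^p
 \,=\,(\eu\,npR)^p.\qedhere
\]
\end{proof}

Finally, let $d=\dim H$ be finite.
If $d>k$, the proof applies verbatim to vectors of length $d$.
If $1\le d\le k$, then $\tau=0$, and one reads the definition of the
method as $V_k=H$ and $\varrho=\frac1d\sum_{j\le d}|b_j|^2$.
Then $\|X_i\|_2^2=d\le2k$, and $P$ and $\Sigma$ are the identity.
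The same argument gives $v=0$, that is, exact recovery,
with probability at least $1-n^{-1-c}$.

\end{document}
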